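# Graph-theoretic bounds on the Kalman filtering error for arbitrary zero patterns with random weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article bounds the error in estimating the current state of a discrete-time linear system in terms of the zero pattern of its matrices. The only condition on the pattern is that every cycle of its digraph has a path to an output. Self-loops are not required and contractions are allowed. We attach to the pattern an integer $\nu$, its *load*, which compares the cycles and paths behind a cut with the size of the cut. Let $n$ be the total number of states and outputs, and let the nonzero entries be independent random variables whose magnitudes and densities are at most $K$.

(i) With probability at least $1-\delta$, a window of $O(\nu\log^2n)$ outputs determines the current state with noise amplification at most $(nK/\delta)^{O(\nu\log^2n)}$. The steady-state error covariance of the Kalman filter obeys the same bound.

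(ii) If the densities are at most $1/16$, so that the couplings are strong, then with probability at least $1-\delta$ this covariance has norm at least $4^{\nu-2}\delta^4/(nK)^2$.

For structurally observable patterns, $\nu$ agrees with the structural observability index up to a factor $O(\log^2 n)$.

## 1. Introduction

Structural systems theory decides from a digraph whether the state of a linear system can be recovered from exact measurements [Lin74]. Dey, Balachandran and Chatterjee [DBC17] refine this test into a design criterion. They place sensors so as to bound the *structural observability index*, the number of samples that recovery requires.

Such criteria only say that certain determinants are nonzero. An observable network can amplify noise by a factor exponential in its size [SM13, PZB14]. A designer who knows only the interconnections therefore needs to know whether a structural guarantee says anything about accuracy. The first problem is:

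> *Accurate Reconstruction Problem:* Bound from above, using only the zero pattern, the error of the best estimator of the current state.

No such bound holds for all weights, since special weights destroy observability. We take the weights to be independent, with magnitudes and densities at most $K$. This includes every bounded nominal system whose free entries are perturbed by small independent uniform errors.

Let $P$ be the steady-state error covariance of the Kalman filter, and let $\nu$ be the load of Definition 3.1. We assume that every cycle has a path to an output; without this, $P$ is infinite for an open set of weights.

- With probability at least $1-\delta$, we have $\log\|P\|=O\big(\nu\log^2n\,\log(nK/\delta)\big)$. An estimator that uses only the last $O(\nu\log^2n)$ outputs satisfies this bound (Theorem 4.1).

The second problem asks whether the load is the right quantity:

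> *Unavoidable Error Problem:* Bound from below, using only the zero pattern, the error of every estimator.

Here the couplings must be strong, because a system with small weights forgets its past whatever its pattern.

- If the densities are at most $1/16$, then $\log\|P\|\ge2\nu-O(\log(nK/\delta))$ with probability at least $1-\delta$ (Theorem 5.2).
- Up to a factor $O(\log^2n)$, the load equals the number of samples that determine the current state in the absence of noise. For structurally observable patterns this number is the structural observability index (Theorem 5.3).

Thus, for strong independent couplings, the speed of exact reconstruction and the logarithm of the filtering error agree up to logarithmic factors.

In §2 we review earlier work, and §3 contains definitions and tools. The two problems are treated in §4 and §5, and §6 lists what remains open.

## 2. Related work

The condition on cycles is the criterion for generic zero controllability in [vdW17], in dual form. Families of disjoint cycles and stems give the generic dimension of the observable subspace [Hos80], and our definition of the load borrows from that formula.

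The structural index is less well understood. Time-invariant weights can give a smaller finite-horizon rank than time-varying ones [Pol92]. The cactus characterization of the index in [PPBP17], on which [DBC17] relies, has counterexamples [Zha+26]. We do not use it.

On the quantitative side, [PZB14] proves that control energy is exponential in the number of states per input for stable symmetric networks. Scaling laws for random weights are obtained by approximation and simulation in [YTB+15, CWWL16].

The closest upper bounds we know are of two kinds. In [TP21, TZM+22], Gramians and Riccati solutions are bounded exponentially in the controllability index, but a numerical margin of controllability is assumed. In [PV21, Nie22, CEM+25], random block Krylov matrices are shown to be at worst exponentially ill-conditioned in their depth. There the state matrix is symmetric with separated eigenvalues, and the starting block is Gaussian or randomly sparsified. We assume no margin, symmetry or spectral gap, and the pattern is prescribed.

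Three of our tools adapt known ideas. Lemma 3.4 is a fractional-moment estimate in the manner of [AM93]. Lemma 3.5 is a form of the principle that a random point is far from a hypersurface of low degree [Dem88]. The lower bound uses a logarithmic integral, as do signal-to-noise limitations in feedback [BMF07].

## 3. Preliminaries

Logarithms are to base 2, and $\|\cdot\|$ is the Euclidean or spectral norm. For a vector $\lambda$ and a set $U$, write $\lambda(U)=\sum_{j\in U}\lambda_j$. Consider
$$x(t+1)=\bar Ax(t)+\mathsf w(t),\qquad y(t)=\bar Cx(t)+\mathsf v(t),\qquad x(0)=0,$$
with $d\ge1$ states, $p\ge1$ outputs and independent standard Gaussian noises. Put $n=d+p$.

Let $P_t$ be the covariance of $x(t)$ given $y(0),\dots,y(t-1)$. It increases with $t$. We write $P$ for its limit and $\|P\|=\sup_t\|P_t\|\in[1,\infty]$. Marginalizing a Gaussian density amounts to minimizing its exponent, so for $t\ge1$
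$$h^\top P_t^{-1}h=\min_{x(0)=0,\;x(t)=h}\ \sum_{s<t}\big(\|x(s+1)-\bar Ax(s)\|^2+\|\bar Cx(s)\|^2\big).\tag{3.1}$$
The matrix $O_k$ stacks $\bar C,\bar C\bar A,\dots,\bar C\bar A^{k-1}$.

A *pattern* $(A,C)$ specifies which entries are free and which are zero. Its digraph has state vertices $\mathcal A$, output vertices $\mathcal C$, and an edge $j\to i$ for each free entry $(i,j)$. For a vector $a$ of edge weights, possibly complex, let $A(a),C(a)$ be the corresponding matrices and put
$$M=\begin{pmatrix}A(a)\\C(a)\end{pmatrix},\qquad E=\begin{pmatrix}\mathrm{Id}\\0\end{pmatrix},\qquad H(z)=zE-M.$$
For $U\subset\mathcal A$, let $\overline U$ consist of $U$ and its out-neighbours, outputs included. Put $\partial U=\overline U\setminus U$.

A *position* is a pair $(i,j)$ with $j\in\mathcal A$ and either $i=j$ or $j\to i$. We call $i$ its row and $j$ its column. A *matching* is a set of positions with distinct rows and distinct columns.

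### 3.1 The load and the structural indices

A *stem* is a directed path of state vertices, possibly a single vertex. A *packing* $F$ in $U\subset\mathcal A$ is a family of vertex-disjoint cycles and stems inside $U$. Self-loops count as cycles. Let $|F|$ be the number of vertices covered, and $\mathrm{st}(F)$ the number of stems.

**Definition 3.1.** The *load* $\nu$ is the least positive integer such that
$$|F|\le\nu\,\big(\mathrm{st}(F)+|\partial U|\big)$$
for every $U\subset\mathcal A$ and every packing $F$ in $U$.

The structural observability index $\mu$ is the least $k$ such that $\ker O_k=0$ for almost all weights. The *reconstruction index* $\tau$ is the least $k\ge1$ such that $\ker O_k\subset\ker\bar A^k$ for almost all weights. Both conditions compare generic ranks, so each holds either almost everywhere or almost nowhere.

**Assumption 3.2.** Every cycle has a directed path to an output.

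This is equivalent to $\nu<\infty$, and then $\nu\le d$. If it fails, large weights on an offending cycle and small weights elsewhere create an unstable unobservable mode.

**Assumption 3.3.** The weights $\xi_e$ of $(\bar A,\bar C)$ are independent real random variables with $|\xi_e|\le K$ and densities at most $K$, where $K\ge1$.

We fix $\delta\in(0,1)$ and put $N=nK/\delta$.

### 3.2 Polynomials in random weights

In the next two lemmas, $\xi_1,\dots,\xi_m$ are independent real random variables with densities at most $\beta$.

**Lemma 3.4.** *Let $f\ne0$ be a polynomial of degree at most $b\ge1$ in each variable, whose nonzero coefficients have modulus at least $1$. Let $D$ be the total degree of its lexicographically leading monomial. Then*
$$\mathbb P\big(|f(\xi)|\le t\big)\le\big(t\,(8\beta)^D\big)^{1/(2b)}.$$

*Proof.* For $z\in\mathbb C$ we have $\mathbb P(|\xi_1-z|\le s)\le2\beta s$. Hence $\mathbb E|\xi_1-z|^{-1/2}\le(8\beta)^{1/2}$. Given the other variables, factor $f=g\prod_{l\le e}(\xi_1-z_l)$, where $g$ is the leading coefficient in $\xi_1$. Hölder's inequality gives
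$$\mathbb E_{\xi_1}|f|^{-1/(2b)}\le(8\beta)^{e/(2b)}|g|^{-1/(2b)}.$$
Repeat with $g$, and finish with Markov's inequality. ∎

A function $f$ is *stable* on a complex polydisc with centre $b$ if $|f(a)-f(b)|\le|f(b)|/2$ throughout. The modulus of a quotient of stable functions stays within a factor $3$ of its value at the centre.

**Lemma 3.5.** *Let $f$ be a polynomial of degree at most $D\ge1$ in each variable. With probability at least $1-\epsilon$, it is stable on the polydisc with centre $\xi$ and radius*
$$\rho=\epsilon/\big(16\beta m^2D^2(D+1)^2\big).$$

*Proof.* Let $F_l=\sum_\alpha\rho^{|\alpha|}|\partial^\alpha f(\xi)|/\alpha!$, where $\alpha$ runs over multi-indices in the first $l$ variables.

Fix all variables except $t=\xi_{l+1}$. Then $F_l=\|g(t)\|_1$ for a vector polynomial $g$ of degree at most $D$, and $F_{l+1}=\sum_{s\ge0}\rho^s\|g^{(s)}(t)\|_1/s!$. The values of $g$ span at most $D+1$ dimensions. In an Auerbach basis of this span, the basis vectors have norm $1$ and the coordinates satisfy $|g_\iota(t)|\le\|g(t)\|_1$.

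Put $\rho'=8mD(D+1)\rho$. With probability at least $1-2\beta\rho'D(D+1)=1-\epsilon/m$, the point $t$ is at distance at least $\rho'$ from all roots of the nonzero $g_\iota$. In that case
$$F_{l+1}-F_l\le(D+1)\big((1+\rho/\rho')^D-1\big)F_l\le F_l/(4m).$$
So with probability at least $1-\epsilon$ we have $F_m\le e^{1/4}|f(\xi)|$. Taylor's formula finishes the proof. ∎

A *box* is a closed complex polydisc with real centre and radius between $N^{-O(1)}$ and $1$. A quantity is *moderate* if its modulus is at most $\exp(N^{O(1)})$.

Apply Lemma 3.5 to a uniform real point near the centre of a given box. It shows that the inner half of the box contains a smaller box on which any given $N^{O(1)}$ polynomials of degree $N^{O(1)}$ are all stable.

**Lemma 3.6.** *Let $N^{O(1)}$ functions be holomorphic and moderate on a box, and let $1/\epsilon$ be moderate. Then there is a smaller box, with some centre $b$, on which each of them satisfies $|f(a)-f(b)|\le|f(b)|/2+\epsilon$.*

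*Proof.* On the inner half of the box, $f$ differs from its Taylor polynomial of total degree $D$ by at most $2^{-D}\sup|f|$. This is below $\epsilon/3$ for some $D=N^{O(1)}$. Make these Taylor polynomials stable. ∎

Finally, let $O(a)$ be a matrix of integer polynomials, with size and degree $N^{O(1)}$. Let $g(a)$ be the lowest coefficient in $s$ of $\det(s+O^\top O)$ that is not identically zero. At real points with $g\ne0$, it is the product of the nonzero squared singular values of $O$. At such points the orthogonal projector onto $\ker O$ and the pseudoinverse are
$$\Pi=\lim_{s\to0}s(s+O^\top O)^{-1},\qquad O^+=\lim_{s\to0}(s+O^\top O)^{-1}O^\top.\tag{3.2}$$
By Cramer's rule their entries are integer polynomials of degree $N^{O(1)}$ divided by $g$. These formulas extend $\Pi$ and $O^+$ to complex $a$, and the identity $O\Pi=0$ persists.

## 4. Accurate reconstruction problem

**Theorem 4.1.** *There are absolute constants $c_1,c_2$ with the following property. Let Assumptions 3.2 and 3.3 hold, and put $T=\lceil c_1\nu\log^2n\rceil$. With probability at least $1-\delta$,*
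$$\|\bar A^Tx\|\le N^{c_2T}\|O_Tx\|\quad\text{for all }x\in\mathbb R^d,\qquad\text{and}\qquad\|P\|\le N^{c_2T}.$$

The proof follows a trajectory whose outputs are small. We show that the set where the trajectory is large can be replaced by one with half as many boundary vertices, at a cost $N^{O(\nu\log n)}$. About $\log n$ repetitions remove the boundary.

In this section we replace $N$ by $\max(N,N_0)$, where the absolute constant $N_0$ is chosen after all other constants. This only affects $c_2$, and it ensures $T\le N^3$.

### 4.1 Three combinatorial lemmas

Fix $X\subset\mathcal A$ and put $r=|\partial X|$.

**Lemma 4.2.** *There are numbers $\lambda_j\ge0$ for $j\in X$ and $\pi_i\in[0,\nu]$ for $i\in\overline X$ such that $\lambda(X)\le\nu r$ and*
$$\lambda_j+\pi_i-\pi_j\ge1\quad\text{for every edge }j\to i\text{ with }j\in X.$$

*Proof.* Maximize $|F|-\nu\,\mathrm{st}(F)$ over packings in $X$. The value is at most $\nu r$. This is a circulation problem with unit vertex capacities, so its fractional relaxation has the same value.

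Linear programming duality gives $\lambda\ge0$ with $\lambda(X)\le\nu r$ such that the sum of $1-\lambda_j$ is at most $0$ on every cycle in $X$ and at most $\nu$ on every stem in $X$. Hence this sum is at most $\nu$ on every walk in $X$.

Let $\pi_i$ be its maximum over the walks whose last vertex has an edge to $i$, with the empty walk allowed. Appending $j$ to an optimal walk for $\pi_j$ gives the inequality. ∎

On a diagonal position, $\lambda_j+\pi_i-\pi_j=\lambda_j\ge0$. So every matching $\mathfrak m$ with columns in $X$ satisfies
$$\#\{\text{positions of }\mathfrak m\text{ that are edges}\}\le\sum_{(i,j)\in\mathfrak m}(\lambda_j+\pi_i-\pi_j).\tag{4.1}$$

Paths from a subset of $\overline X$ to $\partial X$ will use only edges with tails in $X$. A single vertex of $\partial X$ counts as such a path.

**Lemma 4.3.** *Let $Y\subset\overline X$ admit at most $r/4$ vertex-disjoint paths to $\partial X$. Then there is $Z\subset X$ with $|\partial Z|\le r/2$ and the following property. Write*
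$$V=X\setminus Z,\qquad U^\circ=\overline U\setminus(\overline Z\cup Y),\qquad\mathrm{sur}(U)=|U^\circ|-|U|.$$
*For every nonempty $U\subset V$:*

*(a) $\mathrm{sur}(U)\ge1$;*

*(b) a matching in $U^\circ\times U$ that misses at most one column has at most $9\nu\,\mathrm{sur}(U)$ off-diagonal positions.*

*Proof.* Let $Z$ be an inclusion-maximal minimizer, over $U\subset X$, of
$$\varphi(U)=\sum_{i\in(\overline U\cup Y)\setminus U}\Big(1-\frac{\pi_i}{8\nu}\Big)-\frac{\lambda(U)}{8\nu}.$$
By Menger's theorem, a set $\Sigma$ of at most $r/4$ vertices separates $Y$ from $\partial X$. Let $U_0$ be the set reachable from $Y\setminus\Sigma$ while avoiding $\Sigma$. Then $U_0\subset X$ and $\varphi(U_0)\le r/4$. Hence $\frac78|\partial Z|-\frac r8\le\varphi(Z)\le\frac r4$, and so $|\partial Z|\le r/2$.

For nonempty $U\subset V$, the inequality $\varphi(Z\cup U)>\varphi(Z)$ reads
$$8\nu\,\mathrm{sur}(U)>\lambda(U)+\pi(U^\circ)-\pi(U).\tag{4.2}$$
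Since $\pi\le\nu$, this forces $U^\circ\neq\emptyset$.

Suppose that $U$ is a minimal nonempty set with $\mathrm{sur}(U)\le0$. By minimality $\mathrm{sur}(U)=0$, and Hall's theorem gives a perfect matching in $U^\circ\times U$. By (4.1), the right side of (4.2) is then nonnegative, a contradiction. This proves (a).

For (b), the sum in (4.1) is at most $\lambda(U)+\pi(U^\circ)-\pi(U)+\nu$. Apply (4.2) and (a). ∎

**Lemma 4.4.** *In the setting of Lemma 4.3, put $s_0=36\nu(\lfloor\log n\rfloor+1)$. There is no chain $j_0\in U_0\subset\dots\subset U_{s_0}\subset V$ together with a matching $\mathfrak m$ such that*

- *$\mathfrak m$ does not use the column $j_0$, and*
- *apart from one exceptional row, for every $s<s_0$ each row of $U_s^\circ$ is matched by $\mathfrak m$ to a column of $U_{s+1}$.*

*Proof.* Let $\sigma_s=\min\{\mathrm{sur}(U):U_s\subset U\subset V\}$, so that $1\le\sigma_s\le n$. Put $L=36\nu$. It suffices to show $\sigma_{s+L}\ge2\sigma_s$.

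Let $Q\supset U_{s+L}$ attain $\sigma_{s+L}$. Add $\sigma_s$ dummy columns adjacent to all rows of $U_s^\circ$. Hall's condition holds by Lemma 4.3(a) and the definition of $\sigma_s$. So there is a matching $\mathfrak m_0$ in $Q^\circ\times Q$ that covers $Q$ and leaves $\sigma_s$ rows of $U_s^\circ$ free.

Start from each of these rows, and also from the column $j_0$. Move from rows to columns along $\mathfrak m$, and from columns to rows along $\mathfrak m_0$. This gives $\sigma_s+1$ disjoint paths. On each, the $l$th column entered lies in $U_{s+l}$. A path can stop before entering $L$ columns only at the exceptional row, so at least $\sigma_s$ paths enter $L$ columns.

Exchange $\mathfrak m_0$ for $\mathfrak m$ along these initial segments. The result is a matching $\mathfrak m_1$ that covers all of $Q$ except possibly $j_0$. In at least $\sigma_sL$ columns, $\mathfrak m_0$ and $\mathfrak m_1$ have different positions, and at most one of the two is diagonal. Lemma 4.3(b) gives $\sigma_sL\le18\nu\sigma_{s+L}$. ∎

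### 4.2 Halving the boundary

A *stable family* is a sequence $x(t;a)$, $0\le t\le T$, holomorphic on a box $\mathcal B_0$ with centre in the cube $\|a\|_\infty\le K$, such that on $\mathcal B_0$:

- $x(t+1;a)=A(a)x(t;a)$, and all coordinates are moderate;
- all entries of $C(a)x(t;a)$ have modulus at most $3$ for $t<T$;
- each $|x_j(t;\cdot)|$ varies by a factor of at most $9$.

**Lemma 4.5.** *Consider a stable family with $T\le N^3$. Let $\partial X\ne\emptyset$, $\eta\ge3$ and $0\le t_1\le t_2<T$. Suppose that $|x_j(t)|\le\eta$ on $\mathcal B_0$ for all $j\notin X$ and $t\in[t_1,t_2]$. Then there are $Z\subset X$ with $|\partial Z|\le|\partial X|/2$ and $\Delta=O(\nu\log n)$ such that*
$$|x_j(t)|\le\eta N^{\Delta}\quad\text{on }\mathcal B_0,\text{ for all }j\notin Z\text{ and }t\in[t_1+\Delta,t_2-\Delta].$$

*Proof.* Put $r=|\partial X|$, $k=16\nu$ and $D=2\nu r$. Restrict $H$ to the rows $\overline X$ and the columns $X$.

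**Step 1: most rows take part in a short relation.** A *relation* is a polynomial vector $\psi(z)$, indexed by $\overline X$ and of degree less than $k$, with $\psi(z)^\top H(z)=0$. Let $\Pi(a)$ be the projector (3.2) onto the relations, in the space of coefficients.

By (4.1), a term of a maximal minor of $H(z)$ contains at most $\lambda(X)+\pi(\partial X)\le D$ weights. Its other factors equal $z$. Distinct terms are distinct monomials in $a$.

Put $z_l=N^4e^{2\pi\mathrm il/k}$ for $0\le l<k$. There are at most $n^r$ maximal minors. Multiply each by $z_l^{D-|X|}$ and apply Lemma 3.4. Together with Lemma 3.5, this gives a box $\mathcal B_1$ in the inner half of $\mathcal B_0$, with centre $b_1$, such that:

- the numerators and the denominator of $\Pi$ are stable on $\mathcal B_1$, and the denominator does not vanish;
- each maximal minor of $H(z_l)$ that is not identically zero in $a$ has modulus at least $|z_l|^{|X|}N^{-O(D)}$ at $b_1$.

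Call a row $i$ *good* if some diagonal entry of $\Pi(b_1)$ belonging to a coefficient of $\psi_i$ is at least $N^{-c'k}$. The absolute constant $c'$ comes from the following argument, which takes place at $b_1$.

Suppose that $h>r/4$ disjoint paths join a set $I$ to a set $B\subset\partial X$, with $|I|=|B|=h$. We show that $I$ contains a good row. Let $A_X$ and $M_B$ be the blocks of $M$ with columns $X$ and rows $X$ and $B$, respectively. Put
$$\Psi(z)=\big(M_B(z-A_X)^{-1},\ \mathrm{Id}_B\big).$$
Then $\|\Psi(z_l)\|\le2$.

A polynomial vector $\psi_B$ of degree less than $k$ extends to the relation $\psi_B^\top\Psi$ whenever the latter is a polynomial. This happens when $\sum_s\psi_{B,s}^\top M_BA_X^s=0$, where $\psi_{B,s}$ are the coefficients of $\psi_B$. These conditions have rank at most the dimension of the observable part of $(A_X,M_B)$.

That dimension is at most $D$. Indeed, the characteristic polynomial of the unobservable part is the greatest common divisor of the maximal minors of $H$ on the rows $X\cup B$. If $|X|>D$, all these minors are divisible by $z^{|X|-D}$.

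Let $G(z)$ consist of the columns $I$ of $\Psi(z)$. By Jacobi's identity for complementary minors,
$$\det G(z)=\pm\frac{\det H(z)[(X\cup B)\setminus I,\,X]}{\det(z-A_X)}.$$
The edges of the paths, completed by diagonal positions, give a term of the numerator. The denominator at $z_l$ has modulus at most $3|z_l|^{|X|}$. Hence $|\det G(z_l)|\ge N^{-O(D)}$.

The block-diagonal matrix with blocks $G(z_l)$ has order $kh>2D$, norm at most $2$, and determinant of modulus at least $N^{-O(kD)}$. Its $(D+1)$st largest singular value is therefore at least $N^{-O(k)}$.

The vectors $(\psi_B(z_l))_l$ that come from relations form a subspace of codimension at most $D$. By the Courant–Fischer theorem, some nonzero relation satisfies
$$\sum_l\|\psi_I(z_l)\|^2\ge N^{-O(k)}\sum_l\|\psi_B(z_l)\|^2.$$
By Parseval's identity, the last sum is at least a quarter of the squared coefficient norm of $\psi$. Thus a relation of norm $1$ has, in some row of $I$, a coefficient of modulus at least $N^{-O(k)}$. The corresponding diagonal entry of $\Pi(b_1)$ is at least the square of this. So that row is good.

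Consequently Lemma 4.3 applies to the set $Y$ of rows that are not good. Take $Z$ and $V$ from it and put $W=V^\circ$. It remains to bound $x_j$ for $j\in V$, and we may assume $V\neq\emptyset$.

**Step 2: each coordinate nearly satisfies a recurrence.** Let $S$ be the forward time shift. The hypotheses give
$$H(S)x_X=\mathrm{res},\qquad|\mathrm{res}_i(t)|\le N^{O(1)}\eta\quad\text{on }\mathcal B_0,\quad t_1\le t<t_2.$$
By Cauchy's estimate, the first derivatives of $\mathrm{res}$ obey the same bound on $\mathcal B_1$.

For $i\in W$, let $\psi^{i}$ be the column of $\Pi(a)$ that witnesses that $i$ is good. On $\mathcal B_1$ it is a relation with coefficients of modulus at most $3$. One coefficient of $\psi^i_i$ has modulus at least $N^{-O(k)}$.

Differentiate $H(S)x_X=\mathrm{res}$ in the weight $a_{ij}$ of an edge with $j\in X$, and apply $\psi^i(S)^\top$. This gives
$$\psi^i_i(S)x_j=-\psi^i(S)^\top\,\partial\,\mathrm{res}/\partial a_{ij}.$$
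If $i\in X$, the equation of row $i$ then shows that $\psi_i^i(S)Sx_i$ is also small.

Choose $\omega\in(0,1]$ with $1/\omega$ moderate and $\omega|x_j(t)|\le1$ for all $j,t$. Put
$$q_i(z)=z\psi^i_i(z)+\omega(1+z^{k+1}).$$
For every position $(i,j)\in W\times V$ we obtain, on $\mathcal B_1$,
$$|q_i(S)x_j(t)|\le N^{O(1)}\eta,\qquad t_1\le t\le t_2-k-1.\tag{4.3}$$
From now on, restrict $H$ and $E$ to the rows $W$ and the columns $V$. No row of $W$ has a position in a column of $Z$, so $H(S)x_V=\mathrm{res}_W$.

**Step 3: passage to the frequency domain.** Write $\langle z\rangle=\max(|z|,1/|z|)$. Every root of every $q_i$ satisfies $\langle z\rangle\le4/\omega$.

Clear denominators in $\prod_iq_i$ and take the squarefree part in $z$. Its discriminant is a nonzero polynomial in $a$ of degree $N^{O(1)}$. On a smaller box it does not vanish, and there the distinct roots $\zeta_1(a),\dots,\zeta_\ell(a)$ are holomorphic. Apply Lemma 3.6, with $\epsilon=\min(\omega/100,e^{-N})$, to all $\zeta_\alpha$ and all $\zeta_\alpha/\zeta_{\alpha'}-1$. Call the resulting box $\mathcal B_2$.

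Put $\theta=N^{-c_*}$, where the absolute constant $c_*$ is fixed in Step 5. Constants written $O_*$ may depend on $c_*$. The others do not, once $N_0$ is large in terms of $c_*$.

Call $z$ *admissible* at $a$ if $|z-\zeta_\alpha|\ge\theta|\zeta_\alpha|/100$ for all $\alpha$. In that case
$$\frac{|z-\zeta_\alpha|}{\max(1,|\zeta_\alpha|)}\ge\frac{\theta}{200\langle z\rangle}.$$
The Mahler measure of $q_i$ is at least $2^{-k-1}$ times the modulus of each coefficient. Therefore $|q_i(z)|\ge(N\langle z\rangle)^{-O_*(k)}$ at admissible points.

For a polynomial $q$ and a sequence $u$, define
$$D_q=\frac{q(z)-q(S)}{z-S},\qquad\hat u^{\,t}_q(z)=\frac{(D_qu)(t)}{q(z)}.$$
Direct expansion gives, for any two polynomials $q$ and $\tilde q$,
$$\hat u^{\,t}_q-\hat u^{\,t}_{\tilde q}=\frac{\big(D_q\,\tilde q(S)u-D_{\tilde q}\,q(S)u\big)(t)}{q(z)\tilde q(z)},\tag{4.4}$$
$$\hat u^{\,t+1}_q=z\hat u^{\,t}_q-u(t)+\frac{(q(S)u)(t)}{q(z)}.\tag{4.5}$$

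Each $j\in V$ has a position $(i,j)$ with $i\in W$, by Lemma 4.3(a). Fix one, and let $\hat x^t_j$ be the transform of $x_j$ with $q=q_i$.

Transform row $i$ of $H(S)x_V=\mathrm{res}_W$ with $q_i$, using (4.5). Then pass to the transforms $\hat x^t_j$, using (4.4). By (4.3), for admissible $z$ and $t_1\le t\le t_2-2k-1$,
$$\big\|H(z)\hat x^t(z)-Ex_V(t)\big\|\le\eta\,(N\langle z\rangle)^{O_*(k)}.\tag{4.6}$$

**Step 4: clusters of roots.** Join $\alpha$ and $\alpha'$ if $|\zeta_\alpha/\zeta_{\alpha'}-1|\le\theta$ at the centre of $\mathcal B_2$. Call the connected components *clusters*. Throughout $\mathcal B_2$, this ratio distance is at most $7\ell\theta$ within a cluster and at least $\theta/3$ between clusters.

For a cluster, let $\Omega(a)$ be the union of the open discs with centres $\zeta_\alpha$ and radii $\theta|\zeta_\alpha|/100$. Let $\zeta(a)$ be one fixed root of the cluster, and put $R=8\ell\theta$. The sets $\Omega$ are pairwise disjoint, their boundaries are admissible, and $|z/\zeta-1|\le R$ on $\Omega$.

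Let $t_0\le N^3$ be a positive integer, fixed in Step 6. We take $c_*$ so large that $RN^3\le1/4$. For each cluster, each sign, each $t\in[t_1+t_0,\,t_2-t_0-2k-1]$ and each $s\ge0$, define
$$v^{(s)}(a)=\frac1{2\pi\mathrm i}\oint_{\partial\Omega(a)}\Big(\frac z\zeta\Big)^{\pm t_0}\Big(\frac{z/\zeta-1}{2R}\Big)^s\hat x^{\,t\mp t_0}(z)\,dz.$$
This is a sum of residues, so it is holomorphic on $\mathcal B_2$.

We have $H(z)=H(\zeta)+(z-\zeta)E$. The term $Ex_V$ in (4.6) integrates to zero. Hence, on $\mathcal B_2$,
$$\big\|H(\zeta)v^{(s)}+2R\zeta Ev^{(s+1)}\big\|\le\eta_\zeta:=\eta\,(N\langle\zeta\rangle)^{O_*(k)}.\tag{4.7}$$
We may regard $\eta_\zeta\ge1$ as independent of $a$, because $\langle\zeta\rangle$ varies by a bounded factor.

Also $\|v^{(s)}\|$ is at most $2^{-s}$ times a moderate number. So it is at most $1$ for $s>s_1$, where $s_1=N^{O(1)}$. Apply Lemma 3.6 with $\epsilon=1$ to the coordinates of all these vectors with $s\le s_1$. Call the resulting box $\mathcal B_3$ and its centre $b$.

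**Step 5: each cluster contributes little.** Fix a cluster, a sign and a time. Values and derivatives are now taken at $b$. Put
$$w_j=\max\Big(\eta_\zeta,\ \sup_s|v_j^{(s)}|\Big),\qquad m_i=\max\{w_j:j\in V,\ j\to i\},\qquad\Gamma=\langle\zeta\rangle/\theta,$$
with $m_i=0$ if the set is empty. We claim that
$$\max_jw_j<\Gamma^{2s_0+2}\eta_\zeta.\tag{4.8}$$
Suppose not, and let $j_0$ attain the maximum.

Call a row *active* if $m_i\ge\Gamma\eta_\zeta$. For $i\in V\cap W$, row $i$ of (4.7) gives
$$|\zeta|w_i\le\max\big(|\zeta|\eta_\zeta,\ 2N^2m_i+2\eta_\zeta\big).$$
This has two consequences:

- (α) if $i\in V$ is active, then $|\zeta|w_i\le3N^2m_i$;
- (β) if $w_j\ge\Gamma^2\eta_\zeta$, then every row $i\in\{j\}^\circ$ has $m_i\ge w_j/\Gamma$ and is active.

Put $v=\sum_{s\le s_1}g_sv^{(s)}$ and $v'=\sum_{s\le s_1}g_sv^{(s+1)}$. Choose the constants $g_s$ in the unit disc so that $|v_j|\ge w_j/(2n)$ whenever $w_j>\eta_\zeta$. A uniformly random choice fails with probability at most $n(2n)^{-2}$.

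Let $f=H(\zeta)v+2R\zeta Ev'$. By the choice of $\mathcal B_3$ and Cauchy's estimate, $v_j$, $v_j'$ and their first derivatives are at most $N^{O(1)}w_j$ in modulus. Likewise $f$ and its first derivatives are at most $N^{O(1)}\eta_\zeta$.

For an active row $i$, choose an edge $j\to i$ with $w_j=m_i$. Put
$$\mathsf D_i=\frac1{v_j}\frac{\partial}{\partial a_{ij}},\qquad\gamma_i=\frac{\mathsf D_iv_{j_0}}{v_{j_0}},\qquad\phi^i=\mathsf D_iv-\gamma_iv.$$
Then $|\gamma_i|\le N^{O(1)}/m_i$ and $\phi^i_{j_0}=0$. Moreover $|\phi^i_{j'}|\le N^{O(1)}w_{j'}/m_i$ for every $j'$. Differentiating the definition of $f$ gives
$$H(\zeta)\phi^i+(\mathsf D_i\zeta)\,E(v+2Rv')=\mathbf e_i+(\mathsf D_if-\gamma_if)-2R\zeta E(\mathsf D_iv'-\gamma_iv'),$$
where $\mathbf e_i$ is the $i$th unit vector.

Form $\tilde H$ from $H(\zeta)$ as follows. Keep only the active rows, set the column $j_0$ to zero, and set to zero every entry $(i',j')$ with $w_{j'}<m_{i'}/\Gamma$. On the active rows, the last identity becomes
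$$\tilde H\phi^i+(\mathsf D_i\zeta)\,E(v+2Rv')=\mathbf e_i+\Phi\mathbf e_i,\qquad|\Phi_{i'i}|\le N^{O(1)}\theta\,\frac{m_{i'}}{m_i}.$$
The bound on $\Phi$ has three sources. The terms with $f$ use $\eta_\zeta\le m_{i'}/\Gamma$. The terms with $v'$ use (α) and $R=8\ell\theta$. The deleted entries have modulus at most $N^2\langle\zeta\rangle$ and multiply coordinates with $w_{j'}<m_{i'}/\Gamma$.

Now fix $c_*$ so that the factor $N^{O(1)}\theta$ is at most $1/(2n)$. Then $\Phi$ is diagonally similar to a matrix of norm at most $1/2$, so $\mathrm{Id}+\Phi$ is invertible. Hence $\tilde H$, augmented by the single column $E(v+2Rv')$, has full row rank.

A nonzero minor of $\tilde H$ therefore gives a matching $\mathfrak m$ that covers all active rows but at most one. It avoids $j_0$, and it matches each covered row $i$ to a column with $w_j\ge m_i/\Gamma$.

Put $U_s=\{j:w_j\ge w_{j_0}\Gamma^{-2s}\}$ for $s\le s_0$. By (β), every row of $U_s^\circ$ is active and has $m_i\ge w_{j_0}\Gamma^{-2s-1}$. So, for $s<s_0$, its partner under $\mathfrak m$ lies in $U_{s+1}$. This contradicts Lemma 4.4 and proves (4.8).

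**Step 6: summation.** By (4.8), $|v_j^{(0)}|\le\eta(N\langle\zeta\rangle)^{O_*(\nu\log n)}$. The exponent does not depend on $t_0$. Take $t_0$ to be this exponent, rounded up.

Choose $\varrho\in[1,2]$ so that the circle $|z|=\varrho$ misses every annulus $\big||z/\zeta|-1\big|\le R$. This is possible when $c_*$ is large, since then $\ell R<1/10$. Iterate (4.5) from time $t-t_0$ to time $t+t_0$, multiply by $z^{-t_0}$, and integrate over the circle. By (4.3),
$$x_j(t)=\frac1{2\pi\mathrm i}\oint_{|z|=\varrho}\big(z^{t_0}\hat x_j^{\,t-t_0}-z^{-t_0}\hat x_j^{\,t+t_0}\big)\,dz$$
up to an error $\eta N^{O_*(t_0+k)}$.

The first term is the sum of $\zeta^{t_0}v_j^{(0)}$ over the clusters inside the circle, with the upper sign in Step 4. The second integrand is $O(|z|^{-2})$ at infinity. It therefore contributes the sum of $\zeta^{-t_0}v_j^{(0)}$ over the clusters outside, with the lower sign.

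In both cases the power of $\zeta$ has modulus at most $(4/\langle\zeta\rangle)^{t_0}$. So each cluster contributes at most $\eta(4N)^{t_0}$. This bounds $x_j(t;b)$ for $j\in V$, and stability extends the bound to $\mathcal B_0$. ∎

### 4.3 Proof of Theorem 4.1

First we show that every stable family satisfies
$$\|x(T)\|\le N^{O(T)}.\tag{4.9}$$
Start with $X=\mathcal A$, $\eta=3$ and the interval $[0,T-1]$. After at most $\log n+1$ applications of Lemma 4.5 we have $\partial X=\emptyset$ and $\eta\le N^{O(T)}$. If $c_1$ is large, the remaining interval $[t_1,t_2]$ has length greater than $\nu$.

By Definition 3.1, $X$ now contains no cycle and no stem with more than $\nu$ vertices. Thus $A_X^\nu=0$, and $x_X(t_1+\nu)$ depends only on the coordinates outside $X$ during the interval. So $\|x(t_1+\nu)\|\le N^{O(T)}$, and (4.9) follows.

Now apply (3.2) to $O=O_T$. By Lemma 3.4, with probability at least $1-\delta/2$ there is a moderate number $\Theta\ge\exp(N^5)$, fixed in advance, such that:

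- $\|O^+(\xi)\|\le\Theta$;
- every entry of $A^T\Pi$ that is not identically zero has modulus at least $1/\Theta$ at $\xi$.

Take as initial states $x(0;a)$ the columns of $O^+(a)$ and of $\Theta^2\Pi(a)$. At $\xi$, their first $T$ outputs have entries of modulus at most $1$. Apply Lemma 3.5 to the denominator and to the numerators of all their states and outputs. With probability at least $1-\delta/2$, all of them are stable on one box centred at $\xi$. On both events, each column generates a stable family.

By (4.9), $\|\bar A^TO^+\|\le N^{O(T)}$ and $\Theta^2\|\bar A^T\Pi\|\le N^{O(T)}<\Theta$. The second bound forces $\bar A^T\Pi=0$. Since $\Pi+O^+O=\mathrm{Id}$, we get $\bar A^T=LO_T$ with $L=\bar A^TO^+$. This is the first assertion.

Estimate $x(t+T)$ by applying $L$ to $y(t),\dots,y(t+T-1)$. The error does not involve $x(t)$. It is a linear function of the noises in the window, of norm $N^{O(T)}$. For times below $T$, the covariance of the state itself is at most $N^{O(T)}$. The Kalman filter is optimal, so $\|P\|\le N^{O(T)}$. ∎

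**Remark 4.6.** The theorem also holds for dedicated sensors with unit gains, as in [DBC17], when only $\bar A$ is random. Multiply the sensors by independent gains uniform on $[1/2,1]$ and replace $K$ by $2K$. Restoring the unit gains can only increase $\|O_Tx\|$.

## 5. Unavoidable error problem

We use the return-difference identity of the Kalman filter [AM79, Chapter 4]. Suppose that a system with matrices $(A',B)$ and unit noises has finite limiting covariance $P'$. Put $\Sigma=\mathrm{Id}+BP'B^\top$ and $G=A'P'B^\top\Sigma^{-1}$. Then the eigenvalues of $A'-GB$ lie in the open unit disc. Moreover, with $J(z)=B(z-A')^{-1}$,
$$(\mathrm{Id}+JG)\,\Sigma\,(\mathrm{Id}+JG)^*=\mathrm{Id}+JJ^*\qquad\text{on }|z|=1,\tag{5.1}$$
away from the eigenvalues of $A'$.

**Lemma 5.1.** *Let $F$ be a packing in a nonempty set $U$, with $r=\mathrm{st}(F)+|\partial U|\ge1$. There is a nonzero homogeneous multilinear polynomial $f$ in the weights of $A$, with coefficients $\pm1$ and degree at least $|F|-\mathrm{st}(F)$, such that for all real weights*
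$$\big((2+\|M\|^2)\,\|P\|\big)^r\ge f(a)^2.$$

*Proof.* Assume $\|P\|<\infty$. Let $A'$ be the block of $\bar A$ on $U$. Let $B$ consist of the rows $\partial U$ of $M$ on the columns $U$, together with one unit row at the last vertex of each stem. It has $r$ rows.

A trajectory supported on $U$ has at least as large a cost in (3.1) for $(A',B)$ as for $(\bar A,\bar C)$. Hence $\|P'\|\le\|P\|$, and so $\det\Sigma\le\big((2+\|M\|^2)\|P\|\big)^r$.

Let $H'(z)$ stack $z-A'$ and $B$. Taking determinants in (5.1) gives
$$|\det(z-A'+GB)|^2\det\Sigma=\det\big(H'(z)^*H'(z)\big)\qquad(|z|=1).$$
By the Cauchy–Binet formula, the right side is at least $|\chi(z)|^2$ for each maximal minor $\chi$ of $H'$.

Choose the minor whose rows are the unit rows and the vertices of $U$ that do not start a stem. The packing, completed by diagonal positions, gives a term of $\chi$ containing $|F|-\mathrm{st}(F)$ weights. Let $f(a)$ be the lowest coefficient in $z$ of $\chi$ that is not identically zero. It has the stated form.

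Take logarithms and average over the unit circle. By Jensen's formula, the mean of $\log|\det(z-A'+GB)|$ is $0$, and the mean of $\log|\chi|$ is at least $\log|f(a)|$. Hence $\det\Sigma\ge f(a)^2$. ∎

**Theorem 5.2.** *Let Assumptions 3.2 and 3.3 hold, and let the weights of $\bar A$ have densities at most $\beta\le1/8$. With probability at least $1-\delta$,*
$$\|P\|\ge\frac{\delta^4}{(nK)^2}\Big(\frac1{8\beta}\Big)^{2(\nu-2)}.$$

*Proof.* For $\nu=1$ this follows from $\|P\|\ge1$. Otherwise, by the minimality of $\nu$, some packing has $|F|>(\nu-1)r$, where $r=\mathrm{st}(F)+|\partial U|\ge1$. The polynomial of Lemma 5.1 then has degree greater than $(\nu-2)r$.

By Lemma 3.4, $|f(\xi)|\ge\delta^2(8\beta)^{-(\nu-2)r}$ with probability at least $1-\delta$. Take $r$th roots in Lemma 5.1 and use $2+\|M\|^2\le(nK)^2$. ∎

No randomness of $\bar C$ was used here. Next we compare the load with the two indices.

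**Theorem 5.3.** *Under Assumption 3.2,*
$$\nu-1\le\tau\le\lceil c_1\nu\log^2n\rceil.$$
*If the pattern is structurally observable, then $\tau=\mu$.*

*Proof.* Theorem 4.1 gives $\ker O_T\subset\ker\bar A^T$ on a set of positive measure. This proves the upper bound.

For the lower bound, fix $U$ and $F$ as in Lemma 5.1. Choose weights with $f(a)\neq0$ and $\bar A^\tau=\sum_{l<\tau}L_l\bar C\bar A^l$ for some matrices $L_l$. Multiply all weights by $s$ and let $s\to\infty$.

The estimator $\sum_ls^{\tau-l-1}L_l\,y(t+l)$ of $x(t+\tau)$ has error covariance $O(s^{2\tau-2})$. The state has covariance of at most that order before time $\tau$. So the left side in Lemma 5.1 is $O(s^{2\tau r})$, while the right side grows like $s^{2\deg f}$. Hence $|F|\le\tau r+\mathrm{st}(F)\le(\tau+1)r$, and $\nu\le\tau+1$.

Clearly $\tau\le\mu$. For an observable pair, $M$ is injective. A trajectory starting in $\ker O_\tau$ has $x(\tau)=0$ and zero outputs before that time. Stepping backwards gives $x(0)=0$, so $\mu\le\tau$. ∎

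**Corollary 5.4.** *Under Assumption 3.2, let the weights be independent and uniform on $[-K,K]$, with $K\ge8$. With probability at least $1-2\delta$,*
$$2(\nu-2)\log(K/4)-4\log N\le\log\|P\|\le O(\nu\log^2n\,\log N).$$

*Proof.* Combine Theorem 4.1 with Theorem 5.2 for $\beta=1/(2K)$. ∎

**Remark 5.5.** Consider a placement that is feasible for the minimal sensor placement problem of [DBC17] with index bound $\ell$, and is chosen before the weights are drawn. It has $\nu\le\ell+1$. Under Assumption 3.3 on $\bar A$, it therefore guarantees $\|P\|\le N^{O(\ell\log^2n)}$ with probability at least $1-\delta$.

**Remark 5.6.** The *initial* state cannot be recovered with an accuracy controlled by the index. Take $A=0$ and $C$ square upper bidiagonal, with diagonal entries in $[1/4,1/2]$ and superdiagonal entries in $[1,2]$. Then $\mu=1$. Setting $x_1=1$ and solving the first $d-1$ rows of $\bar Cx=0$ shows that $\sigma_{\min}(O_T)\le2^{-d}$ for every $T$.

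What is missing is the one-step margin $\sigma=\min(1,\sigma_{\min}(M))$. Without noise, $\sigma\|x(t)\|\le\|x(t+1)\|+\|y(t)\|$. On the event of Theorem 4.1 this gives $\sigma_{\min}(O_T)\ge\sigma^TN^{-O(T)}$.

### 5.1 Illustrative examples

*A grid.* If every state has a self-loop, then $\nu=\lceil\max_{U\neq\emptyset}|U|/|\partial U|\rceil$. Take an $L\times L$ bidirectional grid with self-loops and $L$ dedicated sensors, where $L$ is a perfect square.

With the sensors along one side, every grid line running to a sensor that meets $U$ contributes a vertex to $\partial U$. This gives $\nu=L$. With the sensors filling a corner square, the complement of that square shows that $\nu\ge(L^2-L)/(2\sqrt L)$.

Both placements are structurally observable. For the weights of Corollary 5.4 with fixed $K$ and $\delta$, however, $\log\|P\|$ is $O(L\log^3L)$ for the first and $\Omega(L^{3/2})$ for the second.

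*A ring with contractions.* Arrange $L\ge2$ hubs in a ring. Join each hub to the next through $m$ parallel intermediate states. Use no self-loops, and sense one hub.

A cycle through all hubs gives $\nu\ge2L$. Every packing has $|F|\le2L+\mathrm{st}(F)$, and every nonempty $U$ has $\partial U\ne\emptyset$. Hence $\nu=2L$, although $L(m+1)$ states lie behind a single output. Adding self-loops raises the load to $L(m+1)$. So without self-loops, counting the states behind a cut can overestimate the exponent by an arbitrarily large factor.

## 6. Concluding remarks

For every pattern whose cycles have paths to outputs, and for independent weights with bounded magnitudes and densities, we have shown the following.

- The load bounds the logarithm of the Kalman filtering error from above, up to logarithmic factors, with high probability.
- For strong couplings it also bounds that logarithm from below, up to an additive logarithmic term.
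- The load is within a factor $O(\log^2n)$ of the reconstruction index. The latter equals the structural observability index whenever that index is finite.

By duality, the bounds on $P$ apply to the optimal linear-quadratic cost with identity weights. The first inequality of Theorem 4.1 bounds the energy needed to steer a state to zero.

We do not know the optimal power of $\log n$, and the constants have not been made explicit. Symmetric or otherwise dependent weights are not covered. Placing few sensors so as to make the load small is a natural next problem.
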